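# Exact Constant and Second-Order Term for the Worst-Case Uniform Error of Nearest Neighbor Density Estimates

Claude

*Autonomous unpublished manuscript*

Consider independent observations $X_1,X_2,\dots$ in $R^d$ with distribution $F$ and density $f$. Write $B(x,r)$ for the closed Euclidean ball, $Vr^d$ for its volume, and $N_n(B)$ for the number of $X_1,\dots,X_n$ in $B$. For $1\le k\le n$, let $a_{n,k}(x)$ be the least $r$ with $N_n(B(x,r))\ge k$. The nearest neighbor estimate of Loftsgaarden and Quesenberry [1] and its uniform error are

$$\hat f_{n,k}(x)=\frac{k}{nVa_{n,k}(x)^d},\qquad \Delta_{n,k}=\sup_{x\in R^d}|\hat f_{n,k}(x)-f(x)|.$$

Devroye and Wagner [2] proved that $\Delta_{n,k}\to0$ a.s. if $f$ is uniformly continuous, $k/n\to0$ and $k/\log n\to\infty$. To discuss rates, fix $0<\delta\le1$ and $L>0$, and let $\mathscr F$ be the class of densities with $|f(x)-f(y)|\le L|x-y|^\delta$ for all $x,y$. The closest earlier results are these.

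1. For $d=1$ and $k=[n^{2\delta/(1+3\delta)}]$, Chen [3] obtained $\Delta_{n,k}=O(n^{-\delta/(1+3\delta)}(\log n)^{1/2}c_n)$ a.s., for any $c_n\to\infty$. He also gave a $\delta$-Hölder density for which no sequence $k_n$ achieves $O(n^{-\delta/(1+3\delta)})$.

2. Bounds on the order of the error, under various assumptions, were given by Mack [4], Dasgupta and Kpotufe [5], and Zhao and Lai [6]. The Vapnik–Chervonenkis (VC) argument used in [5] leads to an upper bound of order $(\log n/n)^{\delta/(d+3\delta)}$ on $\mathscr F$. As I recall, Chen's logarithmic factor was also sharpened in the 1980s by Yang and Zhao, whose work I have not been able to consult. No novelty is claimed here for the order.

3. Exact first-order laws for the random part of the error, on intervals where $f$ is positive, are due to Deheuvels and Mason [7] and Viallon [8]. Mason [9] treats the multivariate local empirical process. These laws do not account for the bias where $f$ is small, which determines Chen's exponent.

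4. Korostelev and Nussbaum [10] found the exact minimax constant over all estimates on an interval. It involves the largest height of a density in the class, as ours will, but it belongs to a faster rate.

We determine the worst-case expected error over $\mathscr F$, in every dimension and for every $k\ge(\log n)^3$, with relative accuracy $O(1/\log n)$. This gives the best $k$, the exact constant and the second-order term. The lower bound holds even if $k$ is selected with knowledge of both the sample and $f$.

Put

$$\alpha=\frac{\delta}{d+\delta},\qquad \gamma=\frac{d+\delta}{d+3\delta}=\frac1{1+2\alpha},\qquad M=L^{d/(d+\delta)}\Big(\frac{d+\delta}{\delta V}\Big)^{\alpha}.$$

We shall see that $M$ is the largest height of a density in $\mathscr F$. Let $z(p)$ be the point exceeded with probability $p$ by a standard normal variable, with $z(1)=-\infty$, and define

$$D_{n,k}(H)=\max\Big\{M\Big(\frac kn\Big)^{\alpha},\ \frac{H\,z(k/n)}{\sqrt k}\Big\},\tag{1}$$

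$$\lambda_n=2\gamma\log n-(2\gamma+1)\log\log n,\qquad \varepsilon_n=\Big(\frac{\lambda_n}{n}\Big)^{\delta/(d+3\delta)},\qquad k_n^*=\big[n^{1-\gamma}\lambda_n^{\gamma}\big].$$

**Theorem.** Let $d\ge1$, $0<\delta\le1$ and $L>0$ be fixed.

(i) Uniformly in $(\log n)^3\le k\le n$,

$$\sup_{f\in\mathscr F}E\Delta_{n,k}=D_{n,k}(M)\,\big(1+O(1/\log n)\big).$$

(ii) Each of the quantities

$$\sup_{f\in\mathscr F}E\Delta_{n,k_n^*},\qquad \min_{1\le k\le n}\ \sup_{f\in\mathscr F}E\Delta_{n,k},\qquad \sup_{f\in\mathscr F}E\min_{1\le k\le n}\Delta_{n,k}$$

equals $M\varepsilon_n(1+O(1/\log n))$.

(iii) Let $f\in\mathscr F$ and $H=\sup f$. With probability one, uniformly in $(\log n)^3\le k\le n^{3/4}$,

$$\Delta_{n,k}\le D_{n,k}(H)\,\big(1+O(\log\log n/\log n)\big).\tag{2}$$

Equality holds in (2) for those $k$ for which the second term in (1) is the larger.

(iv) For every $H\in(0,M)$ there is a compactly supported $f\in\mathscr F$ with $\sup f=H$ such that, with probability one, equality holds in (2) throughout the stated range of $k$, and

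$$\lim_{n\to\infty}\ \varepsilon_n^{-1}\min_{1\le k\le n}\Delta_{n,k}=M^{\gamma}H^{1-\gamma}.$$

For Lipschitz densities on the line ($d=\delta=1$), the value in (ii) is

$$\sqrt L\,\Big(\frac{\log n-2\log\log n}{n}\Big)^{1/4}\Big(1+O\Big(\frac1{\log n}\Big)\Big),$$

and $k_n^*=[\sqrt{n(\log n-2\log\log n)}\,]$. For Chen's choice $k=[n^{2\delta/(d+3\delta)}]$, part (iii) replaces his bound by a limit, valid for every $f\in\mathscr F$:

$$n^{\delta/(d+3\delta)}(\log n)^{-1/2}\Delta_{n,k}\to\sqrt{2\gamma}\,\sup f\quad a.s.$$

**Proof.** We prove the upper bounds first. As in [3], points of low and high density are treated separately. At the latter we adapt to Poisson counts the small cells and double sums of Pickands [11]. Two known inequalities are needed.

**Lemma 1.** Let $Q_N$ be the empirical measure of $N$ independent observations from $Q$, and let $\mathscr A$ be a pointwise measurable VC class of sets. There is a constant $C$, depending only on the VC dimension, with the following properties.

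(a) For $N\ge2$, with probability at least $1-N^{-3}$, every $A\in\mathscr A$ satisfies
$$N|Q_N(A)-Q(A)|\le C\big(\sqrt{NQ(A)\log N}+\log N\big).$$

(b) $P(\sqrt N\sup_{\mathscr A}|Q_N-Q|\ge t)\le Ce^{-t^2}$ for all $t\ge0$.

Part (a) is the relative VC inequality [12, Theorem 5.1]. Part (b) follows from Talagrand's bound [13, Theorem 2.14.9].

Throughout, $n$ is large, $\ell=\log n$, $p=k/n$, $z=z(p)$ and $D=D_{n,k}(H)$. We take $H=M$ when proving (i) and (ii), and $H=\sup f$ when proving (iii) and (iv). The positive constants $c,C$, and those implicit in $O$ and $\asymp$, depend only on $d,\delta,L,H$ and on parameters declared fixed.

The *cone* $K_t(y)=(t-L|y|^\delta)_+$ has radius $(t/L)^{1/\delta}$ and, by direct integration, mass $(t/M)^{1/\alpha}$. Every $f\in\mathscr F$ satisfies $f\ge K_{f(x)}(\cdot-x)$. Hence $f\le M$, and $K_M\in\mathscr F$ attains this height. By considering chords parallel to $x-y$, we also have

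$$\operatorname{vol}\big(B(x,r)\setminus B(y,r)\big)\ge c\,r^{d-1}\min(|x-y|,r).\tag{3}$$

**Lemma 2.** Let $f\in\mathscr F$.

(a) For $B=B(x,r)$,
$$\Big|\frac{F(B)}{\operatorname{vol}B}-f(x)\Big|\le\min\{Lr^\delta,\ MF(B)^\alpha\}.$$

(b) Fix $h_1<1$. For $0<\eta\le h\le h_1$, the set $A=\{f\ge(1-h)M\}$ is covered by at most $C(h/\eta)^d$ balls of radius $\eta$ with centers in $A$.

*Proof.* (a) Call the left side $b$. Clearly $b\le Lr^\delta$, so $K_b(\cdot-x)$ is supported in $B$. One of $f(x)$ and $F(B)/\operatorname{vol}B$ is at least $b$. In the first case $f\ge K_b(\cdot-x)$. In the second, $F(B)\ge b\operatorname{vol}B$. In both cases $F(B)\ge\int K_b=(b/M)^{1/\alpha}$.

(b) Put $t=(1-h)M$. Each point of $A$ is the center of a cone $K_t$ lying under $f$, of bounded radius and of mass at least $(1-h_1)^{1/\alpha}$. Only boundedly many such cones can be disjoint, so $A$ is covered by boundedly many balls of bounded radius. This suffices when $h$ is bounded away from zero.

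If $h\le1/2$ and $x,y\in A$, apply (3) to the level sets of the two cones at heights below $M/4$. This gives

$$1\ge\int\max\{K_t(\cdot-x),K_t(\cdot-y)\}\ge(1-h)^{1/\alpha}+c\min(|x-y|,1).$$

Thus $A$ has diameter at most $Ch$ when $h$ is small. ∎

Let $T_1<T_2<\cdots$ be the arrival times of a unit-rate Poisson process independent of the observations. The points $(X_i,T_i)$ form a Poisson process $\Pi$ with intensity $\nu=F\otimes\text{Lebesgue}$, and $N_n(B)=\Pi(B\times[0,T_n])$. Let $\Omega_n$ be the event that $|T_n-n|\le\ell\sqrt n$ and that the inequality of Lemma 1(a) holds for $X_1,\dots,X_n$ and all balls. Then $P(\Omega_n^c)\le2n^{-3}$, so almost surely $\Omega_n$ occurs for all large $n$.

Write $B_{n,k}(x)=B(x,a_{n,k}(x))$ and

$$Z_{n,k}(x)=\frac{k-nF(B_{n,k}(x))}{\sqrt k}.$$

The ball $B_{n,k}(x)$ contains at least $k$ observations, and every smaller concentric ball contains fewer. Hence there is $C_1\ge1$ such that, on $\Omega_n$,

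$$|Z_{n,k}(x)|\le C_1\sqrt\ell\le C_1\sqrt k/\ell\qquad(x\in R^d,\ \ell^3\le k\le n).\tag{4}$$

Dropping subscripts, we have the identity

$$\hat f(x)-f(x)=\frac{\hat f(x)Z(x)}{\sqrt k}+b(x),\qquad b(x)=\frac{F(B_{n,k}(x))}{\operatorname{vol}B_{n,k}(x)}-f(x).\tag{5}$$

On $\Omega_n$ and for $k\ge\ell^3$, (4) and Lemma 2(a) give $\hat f\le2M$ and

$$|b(x)|\le\min\big\{Mp^\alpha(1+C_1/\ell),\ C(p/\hat f(x))^{\delta/d}\big\}.\tag{6}$$

If $k>n^{3/4}$, then $p^\alpha\ge n^{-1/8}$ and $\sqrt{\ell/k}\le\sqrt\ell\,n^{-3/8}$. Therefore

$$D=Mp^\alpha,\qquad \Delta_{n,k}\le D(1+C/\ell)\ \text{ on }\Omega_n\qquad(k>n^{3/4}).\tag{7}$$

Call $k$ *moderate* for $n$ if $\ell^3\le k\le n^{3/4}$. For such $k$, the usual normal tail estimate gives

$$z^{-1}e^{-z^2/2}\asymp p,\qquad z^2=2\log\frac1p-\log\log\frac1p+O(1),\qquad \frac\ell4\le z^2\le2\ell.\tag{8}$$

Let $k$ be moderate and suppose that $\Omega_n$ occurs. Where $\hat f(x)\le1/\ell$, (5) and (6) give $|\hat f(x)-f(x)|\le D(1+C/\ell)$. Where $\hat f(x)>1/\ell$, we have $|b(x)|\le C(p\ell)^{\delta/d}\le p^\alpha/\ell$, because $\delta/d>\alpha$. At these points $\hat f(x)=f(x)+O(1/\ell)$, and so

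$$\hat f(x)-f(x)=\frac{f(x)Z(x)}{\sqrt k}+O(D/\ell).\tag{9}$$

Define

$$t_0=\frac{H}{2C_1},\qquad S=\{f\ge t_0\},\qquad W_{n,k}=\sup_{x\in S}f(x)|Z_{n,k}(x)|.$$

Since $D\to0$ uniformly in moderate $k$, no point with $\hat f\le1/\ell$ lies in $S$. Thus (9) holds on all of $S$. Outside $S$ we have $f|Z|\le Hz$ by (4) and (8). It follows that

$$\Delta_{n,k}\le\max\{D,\ W_{n,k}/\sqrt k\}+CD/\ell\qquad\text{on }\Omega_n.\tag{10}$$

To bound $W_{n,k}$ we use the following form of Cramér's estimate. Put $\psi(u)=u^{-1}e^{-u^2/2}$.

**Lemma 3.** Fix $K$. Let $\xi_1,\xi_2$ be independent Poisson variables, one of which may vanish. Let $Y=\xi_1+2\xi_2-E(\xi_1+2\xi_2)$ and $\sigma^2=EY^2$. If $\sigma$ is large and $1\le u\le K\sigma^{1/3}$, then $P(\pm Y\ge u\sigma)\asymp\psi(u)$.

*Proof.* Tilt the law by $e^{\theta Y}$ with $\theta=\pm u/\sigma$, and put $U=\pm Y/\sigma-u$. Since $\log Ee^{\theta Y}=u^2/2+O(u^3/\sigma)$, the probability equals

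$$e^{-u^2/2+O(1)}\,\tilde E\,[e^{-uU};\,U\ge0],$$

where $\tilde E$ is the tilted expectation. Under the tilted law the $\xi_j$ are still independent Poisson variables, and $U$ has mean $O(u^2/\sigma)=O(1)$ and variance $1+o(1)$. By the Berry–Esseen theorem, its distribution function is within $O(1/\sigma)$ of the normal one with these moments. For that normal law the last expectation is of exact order $1/u$. The replacement costs $O(1/\sigma)=o(1/u)$, because the integrand has total variation $2$. ∎

In Lemmas 4 and 5, $k$ need not be an integer. Let $I(k)$ be the set of integers in $[k,k(1+1/\ell)]$.

**Lemma 4.** Fix $K$. Let $k$ be moderate, $y\in S$ and $z\le u\le K\sqrt\ell$. Outside an event of probability at most $C\psi(u)$,

$$|Z_{n',k'}(x)|\le u+1/\ell$$

for all $x\in B(y,p^{1/d}/\ell)$, all $n'\in I(n)$ for which $\Omega_{n'}$ occurs, and all $k'\in I(k)$ that are moderate for $n'$.

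*Proof.* Define $r\asymp p^{1/d}$ by $Vr^df(y)=p$. On $B(y,2r)$ we have $f=f(y)(1+O(1/\ell))$. By (4), the balls $B_{n',k'}(x)$ in question have mass $p(1+O(1/\ell))$, and hence radius $r(1+O(1/\ell))$.

For a constant $C_2\ge2$, put

$$A_\pm=B\big(y,(1\pm C_2/\ell)r\big)\times[0,(1\pm C_2/\ell)n].$$

Let $\mathscr A$ be the VC class of all sets $B\times[0,s]$, with $B$ a ball, that lie between $A_-$ and $A_+$. For $C_2$ large enough, $\mathscr A$ contains $B\times[0,T_{n'}]$ when $B$ is $B_{n',k'}(x)$ or a slightly smaller concentric ball. Therefore

$$|k'-T_{n'}F(B_{n',k'}(x))|\le\sup_{\mathscr A}|\Pi-\nu|.$$

Replacing $T_{n'}$ by $n'$ costs at most $C\ell p\sqrt n\le\sqrt k/\ell$. So it suffices to prove

$$P\Big(\sup_{\mathscr A}|\Pi-\nu|\ge u\sqrt k\Big)\le C\psi(u).\tag{11}$$

We have $\mu:=\nu(A_-)=k(1+O(1/\ell))$ and $m:=\nu(A_+\setminus A_-)\le Ck/\ell$. The supremum in (11) is at most $|Y|+U$, where

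$$Y=(\Pi-\nu)(A_-),\qquad U=\sup_{A\in\mathscr A}|(\Pi-\nu)(A\setminus A_-)|$$

are independent. Given $N=\Pi(A_+\setminus A_-)$, the points in $A_+\setminus A_-$ are independent with a common law $Q$, and $U\le|N-m|+N\sup|Q_N-Q|$. Lemma 1(b) and the inequality $\theta\sqrt N\,t\le(\theta^2N+t^2)/2$ give, for $0\le\theta\le1$,

$$Ee^{\theta U}\le C\,Ee^{\theta|N-m|+\theta^2N/2}\le Ce^{C\theta^2m}.\tag{12}$$

The last step uses the Poisson moment generating function.

Put $v=u\sqrt{k/\mu}$. Then $v^2=u^2+O(1)$, so $\psi(v)\asymp\psi(u)$. For every $w\ge0$,

$$P\big(|Y|\ge(v-w)\sqrt\mu\big)\le C\psi(v)e^{2vw}.$$

Indeed, Lemma 3 gives this for $w\le v/2$, and otherwise $\psi(v)e^{2vw}\ge1$. Take $w=U/\sqrt\mu$ and apply (12) with $\theta=2v/\sqrt\mu$. Since $\theta^2m\le C$, (11) follows. ∎

We can now prove the upper bound in (i). Here $H=M$. Let $k$ be moderate, and for $0\le j\le\ell$ put

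$$S_j=\{x\in S:\ j\le\ell(1-f(x)/M)<j+1\}.$$

By Lemma 2(b) with $h_1=1-t_0/M$, the set $S_j$ is covered by $C(j+1)^d/p$ balls of radius $p^{1/d}/\ell$ centered in $S$. For $0\le s\le2C_1\ell$, apply Lemma 4 to each of them with $u=z(1+(s+j)/\ell)$. By (8), $\psi(u)\le Cp\,e^{-(s+j)/4}$, so the exceptional events have total probability at most $Ce^{-s/4}$. Outside them, on $\Omega_n$, every $x\in S_j$ satisfies

$$f(x)|Z(x)|\le M(1-j/\ell)(u+1/\ell)\le Mz\big(1+(s+1)/\ell\big).$$

Also $W_{n,k}\le2C_1Mz$ on $\Omega_n$. Integration in $s$ gives $E[(W_{n,k}-Mz)_+;\Omega_n]\le Cz/\ell$. By (7) and (10),

$$E[\Delta_{n,k};\Omega_n]\le D(1+C/\ell)\qquad(\ell^3\le k\le n).$$

It remains to treat $\Omega_n^c$. If $\sup\hat f>t$, then $k-1$ observations lie in the ball of volume $2^dp/t$ about another one. Hence

$$P(\sup\hat f>t)\le n\binom{n-1}{k-1}\Big(\frac{2^dMp}{t}\Big)^{k-1}\le n\Big(\frac{2^{d+1}eM}{t}\Big)^{k-1}.$$

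Integrate over $t\ge2^{d+1}e^2M$ and use $\Delta_{n,k}\le\max(M,\sup\hat f)$. We obtain $E[\Delta_{n,k};\Omega_n^c]\le Cn^{-3}=O(D/\ell)$, which completes the upper bound in (i).

For $k=k_n^*$ we have $\log(1/p)=\gamma(\ell-\log\ell)+O(1)$. Then (8) gives $z^2=\lambda_n+O(1)$, and therefore

$$p^\alpha=\varepsilon_n(1+O(1/\ell)),\qquad z/\sqrt k=\varepsilon_n(1+O(1/\ell))\qquad(k=k_n^*).\tag{13}$$

The three quantities in (ii) are listed in nonincreasing order, so the upper bound in (ii) follows.

For (2), take $n_1$ large and $n_{i+1}=[n_i(1+1/\log n_i)]$, so that $\log n_i\asymp\sqrt i$. For $n=n_i$, choose $O(\ell^2)$ moderate numbers $k$ whose sets $I(k)$ cover all integers that are moderate for some $n'\in I(n)$. For each such $k$, cover $S$ by $C\ell^d/p$ balls of radius $p^{1/d}/\ell$ centered in $S$. Apply Lemma 4 with

$$u=z\big(1+4(d+5)\ell^{-1}\log\ell\big).$$

The exceptional events have total probability $O(\ell^{-3})=O(i^{-3/2})$. By (8), $z(k'/n')=z(1+O(1/\ell))$ within each block. The Borel–Cantelli lemma now gives, almost surely, $W_{n,k}\le Hz(1+C\ell^{-1}\log\ell)$ for all large $n$ and all moderate $k$. With (10), this proves (2).

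The lower bounds need one more lemma.

**Lemma 5.** Suppose that $f\in\mathscr F$ and $f\ge t\ge t_0$ on a ball $G$ of radius $\rho\ge\ell^{-1/\delta}$.

(a) Let $k$ be moderate and $0\le s\le\ell/2$. On $\Omega_n$, outside an event of probability at most $\exp(-c(\rho\ell)^de^{s/8})$, every moderate $k'\in I(k)$ satisfies

$$\Delta_{n,k'}\ge\frac{tz}{\sqrt k}\Big(1-\frac s\ell\Big)-\frac{CD}{\ell}.$$

(b) On $\Omega_n$, outside an event of probability at most $n^{-3}$, we have $\Delta_{n,k}\ge c\ell^{-3}$ for all integers $1\le k<\ell^3$.

*Proof.* Put $n_-=n-\ell\sqrt n$ and $N^-(B)=\Pi(B\times[0,n_-])$, so that $N^-\le N_n$ on $\Omega_n$. For $x\in G$ and $0<v\le2n^{3/4}$, let $B_x(v)$ be the ball about $x$ with $n_-F(B_x(v))=v$. Since $t_0/2\le f\le M$ near $G$, its radius is of exact order $(v/n)^{1/d}$. The process $N_x(v)=N^-(B_x(v))$ is a unit-rate Poisson process in $v$.

(a) Put $u=z(1-s/\ell)$ and $\mu=k(1-2/\ell)$. Let $E_x$ be the event that $N_x(\mu)\ge\mu+u\sqrt\mu$ and

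$$N_x(v)-N_x(\mu)\ge v-\mu-3\sqrt{k/\ell}\qquad\text{for all }\mu\le v\le k(1+1/\ell).$$

The two conditions are independent, and the second has probability at least $2/3$ by Kolmogorov's inequality. Thus $P(E_x)\asymp\psi(u)$ by Lemma 3.

Suppose that $E_x\cap\Omega_n$ occurs. The number $w=u\sqrt\mu-3\sqrt{k/\ell}$ lies in $(0,2k/\ell]$. So for $k'\in I(k)$ we may take $v=k'-w$, and we get $N_x(v)\ge k'$. Consequently

$$nF(B_{n,k'}(x))\le vn/n_-\le k'-w+\sqrt k/\ell,$$

and $Z_{n,k'}(x)\ge u-C/\sqrt\ell$. By (9), this implies the asserted bound. It remains to show that some $E_x$ occurs with the stated probability.

In a cube of side $p^{1/d}$ contained in $G$, take a lattice of mesh $p^{1/d}/\ell$. It has $\asymp\ell^d$ points. For two of them, $x$ and $y$, put

$$h=n_-F\big(B_x(\mu)\setminus B_y(\mu)\big)/\mu.$$

This is symmetric in $x$ and $y$, because the balls have equal mass. Applying (3) to the larger ball gives $h\ge c|x-y|p^{-1/d}$.

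The sum $N_x(\mu)+N_y(\mu)$ has the form $\xi_1+2\xi_2$, with mean $2\mu$ and variance $\mu(4-2h)$. Lemma 3 and $u^2\ge\ell/16$ therefore give

$$P(E_x\cap E_y)\le C\psi\big(u(1-h/2)^{-1/2}\big)\le C\psi(u)\exp\big(-c\ell|x-y|p^{-1/d}\big).$$

For fixed $x$, the sum over all lattice points $y$ is at most $C\psi(u)$. The number of events $E_x$ that occur thus has mean at least $c\ell^d\psi(u)$ and second moment at most $C\ell^d\psi(u)$. By the Cauchy–Schwarz inequality and (8), it is positive with probability at least

$$c\ell^d\psi(u)\ge c\ell^dp\,e^{s/8}.$$

The ball $G$ contains $c\rho^d/p$ such cubes separated by a large fixed multiple of $p^{1/d}$. The events for different cubes depend on disjoint parts of $\Pi$, so they are independent. This proves (a).

(b) For each $k<\ell^3$ there are at least $n^{2/3}$ disjoint balls $B_x(k-\frac12)$ with $x\in G$. Each has $N^-\ge k$ with probability at least $c$, uniformly in $k$, by the central limit theorem. Outside an event of probability $\ell^3\exp(-cn^{2/3})$, this happens for some ball for every $k$. At the center $x$ of that ball, on $\Omega_n$,

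$$\hat f_{n,k}(x)\ge\frac{n_-}{n}\cdot\frac{k}{k-\frac12}\Big(f(x)-C(\ell^3/n)^{\delta/d}\Big)\ge f(x)+c\ell^{-3}.\qquad∎$$

We build unfavorable densities from cones and from the *plateaus*

$$g_{t,\rho}(y)=\big(t-L(|y|-\rho)_+^\delta\big)_+ .$$

The mass of $g_{t,\rho}$ is $V\int_0^t(\rho+(s/L)^{1/\delta})^d\,ds$. As $\rho$ grows, it increases continuously from $(t/M)^{1/\alpha}$ to infinity. For $t\le M$ and $\rho\le1$ it is at most $t/M+C\rho$. A sum of translates of cones and plateaus with disjoint supports equals their supremum, so it satisfies the Hölder condition with the same $L$.

An isolated cone of mass just below $p$ is almost entirely missed by the estimate. To be precise, suppose that $F(B(x_0,R))=q$ and $f(x_0)=Mq^\alpha$. If $k\ge\ell^3$ and $q\le p(1-2C_1/\ell)$, then (4) forces $a_{n,k}(x_0)>R$ on $\Omega_n$. Hence

$$\Delta_{n,k}\ge Mq^\alpha-\frac{p}{VR^d}\qquad\text{on }\Omega_n.\tag{14}$$

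For the lower bound in (i), first take two cones of masses $q=p(1-2C_1/\ell)$ and $1-q$, with supports more than $n$ apart. Then (14) with $R=n$ gives $E\Delta_{n,k}\ge Mp^\alpha(1-C/\ell)$. By (7), this suffices when $k>n^{3/4}$.

Next choose $t=M(1-C/\ell)$ so that $g_{t,1/\ell}$ has mass at most $1-1/\ell$. Let $f_n$ be the sum of three pieces whose supports are more than $n$ apart:

a. the plateau $g_{t,1/\ell}$;

b. a cone of mass $(k_n^*/n)(1-2C_1/\ell)$;

c. a cone carrying the remaining mass.

For $f_n$, Lemma 5(a) applies with $\rho\ell=1$, and its exceptional probability is at most $Ce^{-s/8}$. Integrating over $0\le s\le\ell/2$ and using $\Delta_{n,k}\ge0$, we get $E\Delta_{n,k}\ge Mz/\sqrt k-CD/\ell$ for moderate $k$. The two examples together prove (i).

For the lower bound in (ii) we keep $f_n$, work on $\Omega_n$, and distinguish three ranges of $k$.

*Case 1: $k\ge k_n^*$.* Apply (14) to the cone b, with $R=n$. By (13), $\Delta_{n,k}\ge M\varepsilon_n(1-C/\ell)$ for all these $k$.

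*Case 2: $\ell^3\le k<k_n^*$.* Put $\kappa_j=\max\{\ell^3,k_n^*e^{-(j+1)/(2\ell)}\}$ for $0\le j\le J$, where $J=O(\ell^2)$ is the first index with $\kappa_J=\ell^3$. The sets $I(\kappa_j)$ cover this range. Since $\kappa_j\le k_n^*e^{-j/(2\ell)}$ and $z(\cdot)$ is decreasing, (13) gives

$$\frac{z(\kappa_j/n)}{\sqrt{\kappa_j}}\ge\varepsilon_n\Big(1-\frac C\ell\Big)\Big(1+\frac{j}{4\ell}\Big),\qquad D_{n,\kappa_j}(M)\le C\,\frac{z(\kappa_j/n)}{\sqrt{\kappa_j}}.$$

For $0\le s\le\ell/4$, apply Lemma 5(a) to $\kappa_j$ with $s_j=s+\min(j/16,\ell/4)$ in place of $s$. The exceptional probabilities add up to at most

$$C\sum_{j\le J}e^{-s_j/8}\le Ce^{-s/8}\big(1+Je^{-\ell/32}\big)\le Ce^{-s/8}.$$

Because $1-(s_j+C)/\ell\ge1/4$, we have

$$\Big(1+\frac j{4\ell}\Big)\Big(1-\frac{s_j+C}{\ell}\Big)\ge1-\frac{s+C}{\ell}.$$

Outside the exceptional events, therefore, $\Delta_{n,k}\ge M\varepsilon_n(1-(s+C)/\ell)$ for all $k$ in this range.

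*Case 3: $k<\ell^3$.* By Lemma 5(b), outside an event of probability $n^{-3}$ all these errors are at least $c\ell^{-3}>M\varepsilon_n$.

The three cases give

$$P\Big(\min_{1\le k\le n}\Delta_{n,k}<M\varepsilon_n\Big(1-\frac{s+C}{\ell}\Big)\Big)\le Ce^{-s/8}+3n^{-3}\qquad(0\le s\le\ell/4).$$

Integration yields $E\min_k\Delta_{n,k}\ge M\varepsilon_n(1-C/\ell)$, which proves (ii).

Now fix $f\in\mathscr F$ and let $H=\sup f$. The supremum is attained, by Lemma 2(b). Apply Lemma 5(a) to the ball of radius $\ell^{-1/\delta}$ about a maximum point, with $t=H-L/\ell$ and $s=8(2+d/\delta)\log\ell$. The exceptional probability is at most $e^{-c\ell^2}$, which is summable over $k\le n$ and $n$. Thus, almost surely, for all large $n$ and all moderate $k$,

$$\Delta_{n,k}\ge Hz/\sqrt k-CD\,\ell^{-1}\log\ell.\tag{15}$$

Together with (2), this proves (iii).

Finally, let $0<H<M$. For $j\ge j_0$ put

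$$q_j=e^{-\sqrt j},\qquad R_j=q_j^{(1-\alpha)/(2d)}.$$

The cone of mass $q_j$ has radius equal to a constant times $R_j^2$. Take $j_0$ so large that these radii are less than $R_j$, the heights $Mq_j^\alpha$ are at most $H$, and $\sum_{j\ge j_0}q_j\le1-(H/M)^{1/\alpha}$. Since $\sum R_j<\infty$, we can place disjoint balls $B(x_j,R_j)$ in a bounded set. Center the cone of mass $q_j$ at $x_j$. Away from these balls, add a plateau of height $H$ carrying the remaining mass. The result is a compactly supported $f\in\mathscr F$ with $\sup f=H$.

Let $k\ge\ell^3$ and $p\le p_0$, where $p_0$ is a small constant. Take the least $j$ with $q_j\le p(1-2C_1/\ell)$. Since $q_j/q_{j-1}=1-O(j^{-1/2})$ and $\sqrt j\ge\log(1/p)$, we have $q_j=p(1-O(1/\log(1/p)))$. Also $p/R_j^d=O(p^{(1+\alpha)/2})$. So (14) gives

$$\Delta_{n,k}\ge Mp^\alpha\Big(1-\frac{C}{\log(1/p)}\Big)\qquad\text{on }\Omega_n.\tag{16}$$

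By (15) and (16), equality holds in (2) for all moderate $k$.

Over the moderate range, the first term in (1) increases with $k$ and the second decreases. By (8) and (13), both are asymptotic to $M^\gamma H^{1-\gamma}\varepsilon_n$ when $k\sim(H/M)^{2\gamma}k_n^*$. Hence the minimum of $\Delta_{n,k}$ over moderate $k$ is almost surely asymptotic to this value.

The other values of $k$ give errors of larger order, almost surely for all large $n$. For $k<\ell^3$ this is Lemma 5(b). For $n^{3/4}<k\le p_0n$, (16) gives $\Delta_{n,k}\ge cn^{-\alpha/4}$, and $\alpha/4<\delta/(d+3\delta)$. For $k>p_0n$, fix a point $x$ with $f(x)=0$. The support is bounded, so $a_{n,k}(x)\le C$ and $\Delta_{n,k}\ge cp_0$. This proves (iv), and with it the theorem. ∎

**Remark.** The quantile $z(k/n)$ is the typical size of the maximum of $n/k$ independent standard normal variables. It appears in every dimension because two factors cancel. Moving the center of the ball continuously multiplies the effective number of trials by $(\log n)^d$. By Lemma 2(b), however, a density in $\mathscr F$ can be within $O(1/\log n)$ of $M$ only on a set of volume $O((\log n)^{-d})$. The theorem concerns one value of $k$ used at all points $x$, and makes no assertion about rules in which $k$ varies with $x$.

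## References

[1] Loftsgaarden, D. O. and Quesenberry, C. P., A nonparametric estimate of a multivariate density function, Ann. Math. Statist. 36 (1965), 1049–1051.

[2] Devroye, L. P. and Wagner, T. J., The strong uniform consistency of nearest neighbor density estimates, Ann. Statist. 5 (1977), 536–540.

[3] Chen Xiru, Uniform convergence rates of the nearest neighbor density estimates, J. Math. Res. Exposition 3 (1983), No. 1.

[4] Mack, Y. P., Rate of strong uniform convergence of k-NN density estimates, J. Statist. Plann. Inference 8 (1983), 185–192.

[5] Dasgupta, S. and Kpotufe, S., Optimal rates for k-NN density and mode estimation, Adv. Neural Inf. Process. Syst. 27 (2014), 2555–2563.

[6] Zhao, P. and Lai, L., Analysis of KNN density estimation, IEEE Trans. Inform. Theory 68 (2022); arXiv:2010.00438.

[7] Deheuvels, P. and Mason, D. M., Functional laws of the iterated logarithm for the increments of empirical and quantile processes, Ann. Probab. 20 (1992), 1248–1287.

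[8] Viallon, V., Functional limit laws for the increments of the quantile process; with applications, Electron. J. Statist. 1 (2007), 496–518.

[9] Mason, D. M., A uniform functional law of the logarithm for the local empirical process, Ann. Probab. 32 (2004), 1391–1418.

[10] Korostelev, A. and Nussbaum, M., The asymptotic minimax constant for sup-norm loss in nonparametric density estimation, Bernoulli 5 (1999), 1099–1118.

[11] Pickands, J., Upcrossing probabilities for stationary Gaussian processes, Trans. Amer. Math. Soc. 145 (1969), 51–73.

[12] Boucheron, S., Bousquet, O. and Lugosi, G., Theory of classification: a survey of some recent advances, ESAIM Probab. Stat. 9 (2005), 323–375.

[13] van der Vaart, A. W. and Wellner, J. A., Weak Convergence and Empirical Processes, Springer, 1996.

## 最近邻密度估计最坏情形一致误差的精确常数与二阶项

**中文摘要**

考虑 $R^d$ 上满足 $|f(x)-f(y)|\le L|x-y|^\delta$（$0<\delta\le1$）的全体密度，$M$ 为其中密度可达到的最大高度。对 $(\log n)^3\le k\le n$，本文确定了最近邻估计在该族上的最大期望一致误差，相对误差为 $O(1/\log n)$。关于 $k$ 的最小值为

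$$M\Big(\frac{2\gamma\log n-(2\gamma+1)\log\log n}{n}\Big)^{\delta/(d+3\delta)}\big(1+O(1/\log n)\big),\qquad \gamma=\frac{d+\delta}{d+3\delta}.$$

即使允许 $k$ 依赖于样本和真实密度（但不依赖于 $x$），此式仍然成立。文中还给出了几乎处处意义下的一阶上界，并对每个小于 $M$ 的高度构造了达到该上界的密度。
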